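\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Elementary Proof of the Error Guarantee\\ for MaxLogHash on Streaming Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketches make it possible to compare sets that are too large to store. MaxLogHash, due to Wang et al., estimates the Jaccard similarity of two streaming sets from registers of a few bits each. Its main theorem gives the bias and variance of the estimator, and asserts that a correction factor depending on the size $n$ of the union is within $1\%$ of $1$ for every $n\ge3$. The original paper supports this last assertion with a plot for $n\le10^6$. It can also be deduced from a known expansion obtained by contour integration. We give a short proof of the whole theorem that needs neither. The correction factor is proportional to the probability that $n$ geometric variables have a unique maximum, and this probability is a weighted average of its earlier values. One induction confines it to $[75/105,\,76/105]$ for all $n\ge3$. Both endpoints are attained.
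\end{abstract}

\noindent\textbf{Keywords:} sketching; Jaccard similarity; maxima of geometric variables

\section{Introduction}
Many data streams describe sets that grow over time, such as the pages visited by each user of a network. MinHash~\cite{Broder} compares two such sets by keeping the smallest hash value of each. Wang et al.~\cite{Wang} proposed MaxLogHash, which keeps only a rounded logarithm of that value and one bit that records whether rounding has caused a tie.

Ties scale the measured Jaccard distance by a factor $\alpha_n$, where $n$ is the size of the union. Since $n$ is unknown, the estimator divides by the constant $0.7213$ instead. The main theorem of~\cite{Wang} (Theorem~2 there, which rests on Theorem~1) therefore has two parts. The first expresses the bias and variance in terms of $\alpha_n$. The second says that $\alpha_n$ is within $1\%$ of $0.7213$ for all $n\ge3$. The second part is the harder one: $\alpha_n$ has no limit~\cite{BO}, and its deviation at $n=3$ already exceeds $0.97\%$.

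In this paper, we prove both parts from the definitions. For the first part we condense the argument of~\cite{Wang}. Our contribution is the proof of the second part, an induction that uses only the five numbers
\[
105\,(\alpha_0,\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(0,\,105,\,70,\,75,\,76).
\]
It shows that every later term lies between the last two.

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:prelim} recalls the sketch. Section~\ref{sec:method} contains the entire proof. Section~\ref{sec:eval} compares it with earlier arguments, Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}
Consider a stream of user--item pairs in which no pair is repeated. Fix a time and two users, and let $A$ and $B$ be their non-empty item sets at that time. Write
\[
n=|A\cup B|,\qquad J=\frac{|A\cap B|}{n},
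\]
so that the symmetric difference $A\triangle B$ has $n(1-J)$ elements. The task is to estimate $J$.

As in~\cite{Wang}, the hash functions $h_1,\dots,h_k$ are fully random: the values $h_i(v)$ are independent and uniform on $(0,1)$. The \emph{log-ranks} $r_i(v)=\lfloor-\log_2h_i(v)\rfloor$ are then independent, and
\begin{equation}\label{eq:law}
P(r_i(v)=j)=2^{-j-1},\qquad P(r_i(v)<j)=1-2^{-j},\qquad j=0,1,2,\dots
\end{equation}

\section{Preliminaries}\label{sec:prelim}
\subsection{MinHash}
Every item of $A\cup B$ is equally likely to have the smallest hash value. The minima over $A$ and over $B$ differ exactly when that item lies in $A\triangle B$, which has probability $1-J$. Observations~1 and~2 below are the analogue, in the presence of ties, of this classical argument~\cite{Broder}.

\subsection{MaxLogHash}
For each $i$, the sketch of $A$ holds $m_A[i]=\max_{v\in A}r_i(v)$ and a bit $s_A[i]$, which is $1$ if and only if exactly one item of $A$ attains this maximum. Set $\delta[i]=1$ if
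\[
\bigl(m_A[i]>m_B[i]\text{ and }s_A[i]=1\bigr)\quad\text{or}\quad
\bigl(m_B[i]>m_A[i]\text{ and }s_B[i]=1\bigr),
\]
and $\delta[i]=0$ otherwise. The estimator of~\cite{Wang} is
\[
\hat J=1-\frac{\hat k}{k\alpha},\qquad \hat k=\sum_{i=1}^k\delta[i],\qquad \alpha=0.7213.
\]
Its error is described in terms of
\begin{equation}\label{eq:alpha}
\alpha_n=n\sum_{j=1}^{\infty}2^{-j-1}\bigl(1-2^{-j}\bigr)^{n-1},\qquad n\ge2.
\end{equation}
We also put $\alpha_0=0$ and $\alpha_1=1$, and write $\beta_n=\alpha_n/\alpha$.

\section{Our Proof}\label{sec:method}
\subsection{Basic Idea}
Fix $i$. Call an item of $A\cup B$ the \emph{winner} if its log-rank is strictly larger than that of every other item of $A\cup B$. There is at most one winner.

\medskip\noindent\textbf{Observation 1.} \emph{$\delta[i]=1$ if and only if some item of $A\triangle B$ is the winner.}
Indeed, ``$m_A[i]>m_B[i]$ and $s_A[i]=1$'' says that one item of $A$ beats the rest of $A$ and all of $B$. Equivalently, an item of $A\setminus B$ wins. The other case is symmetric.

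\medskip\noindent\textbf{Observation 2.} \emph{Each of $n$ items wins with probability $\alpha_n/n$, so a winner exists with probability $\alpha_n$.}
This is trivial for $n=1$. For $n\ge2$, by~\eqref{eq:law}, a given item wins with log-rank $j$ with probability $2^{-j-1}(1-2^{-j})^{n-1}$. Sum over $j$.

\medskip\noindent\textbf{Observation 3.} \emph{For $n\ge2$, $\alpha_n$ is a weighted average of $\alpha_0,\dots,\alpha_{n-1}$. Precisely, for every real $c$,}
\begin{equation}\label{eq:rec}
(2^n-1)(\alpha_n-c)=\sum_{l=0}^{n-1}\binom nl(\alpha_l-c).
\end{equation}
To see this, condition on the set of items with positive log-rank, which is uniform among the $2^n$ subsets. If it is empty, all items tie and none wins. If it has $l\ge1$ members, the other items are irrelevant, and the members' log-ranks, decreased by $1$, are again independent with law~\eqref{eq:law}. Hence $2^n\alpha_n=\sum_{l=0}^n\binom nl\alpha_l$. Subtract $2^nc=\sum_{l=0}^n\binom nlc$ and move the term $l=n$ to the left.

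\subsection{Jaccard Similarity Estimation}
\begin{theorem}[Theorem 1 of~\cite{Wang}]\label{thm:prob}
For $i=1,\dots,k$, we have $P(\delta[i]=1)=\alpha_n(1-J)$. In particular, this probability is $0$ when $n=1$.
\end{theorem}
\begin{proof}
By Observations~1 and~2, the event is a disjoint union of $n(1-J)$ events of probability $\alpha_n/n$. If $n=1$, then $A=B$ and $J=1$.
\end{proof}

The next lemma justifies replacing $\alpha_n$ by a constant.

\begin{lemma}\label{lem:range}
For every $n\ge3$, we have $\dfrac{75}{105}=\alpha_3\le\alpha_n\le\alpha_4=\dfrac{76}{105}$.
\end{lemma}
\begin{proof}
With $c=0$, equation~\eqref{eq:rec} gives $3\alpha_2=2$, $7\alpha_3=3+2$ and $15\alpha_4=4+4+\frac{20}7$. Thus
\[
105\,(\alpha_0,\dots,\alpha_4)=(0,\,105,\,70,\,75,\,76).
\]
Let $n=4+t$ with $t\ge1$, and assume the bounds for $3\le l<n$. Apply~\eqref{eq:rec} with $c=\frac{75}{105}$ and with $c=\frac{76}{105}$. The terms with $l\ge5$ are nonnegative in the first case and nonpositive in the second. Dropping them gives
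\begin{align*}
(2^n-1)(105\alpha_n-75)&\ge-75+30n-5\tbinom n2+\tbinom n4
 =16+14t+\tbinom t2+4\tbinom t3+\tbinom t4>0,\\
(2^n-1)(76-105\alpha_n)&\ge76-29n+6\tbinom n2+\tbinom n3
 =t+10\tbinom t2+\tbinom t3>0,
\end{align*}
where the equalities follow from Vandermonde's identity $\binom nl=\sum_j\binom4{l-j}\binom tj$.
\end{proof}

\subsection{Error Analysis}
We now prove the main theorem. The two estimates in~\eqref{eq:approx} are explicit forms of statements that are written with ``$\approx$'' in~\cite{Wang}.

\begin{theorem}[Theorem 2 of~\cite{Wang}]\label{thm:error}
For all non-empty finite sets $A$ and $B$,
\[
\mathbb E(\hat J)-J=(1-\beta_n)(1-J),\qquad
\mathrm{Var}(\hat J)=\frac{\beta_n(1-J)\bigl(\alpha^{-1}-\beta_n(1-J)\bigr)}{k}.
\]
If $n\ge3$, then $|\beta_n-1|\le0.01$, and consequently
\begin{equation}\label{eq:approx}
|\mathbb E(\hat J)-J|\le0.01\,(1-J),\qquad
\left|\mathrm{Var}(\hat J)-\frac{(1-J)(J+0.3864)}{k}\right|\le\frac{0.014\,(1-J)}{k}.
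\end{equation}
\end{theorem}
\begin{proof}
Put $d=1-J$. The hash functions are independent, so by Theorem~\ref{thm:prob} the count $\hat k$ is binomial with parameters $k$ and $p=\alpha\beta_nd$. Hence $\mathbb E(\hat J)=1-p/\alpha$ and $\mathrm{Var}(\hat J)=p(1-p)/(k\alpha^2)$, which are the two formulas. For $n\ge3$, Lemma~\ref{lem:range} gives
\[
0.99\,\alpha<0.7141<\alpha_n<0.7239<1.01\,\alpha .
\]
This proves the bounds on $\beta_n$ and on the bias. Finally,
\[
k\,\mathrm{Var}(\hat J)-d\,(J+0.3864)
=d\Bigl[(\beta_n-1)\bigl(\alpha^{-1}-(\beta_n+1)d\bigr)+\bigl(\alpha^{-1}-1.3864\bigr)\Bigr].
\]
Since $1.3863<\alpha^{-1}<1.3864$ and $0\le(\beta_n+1)d\le2.01$, the square bracket has absolute value at most $0.01\cdot1.39+0.0001=0.014$.
\end{proof}

\section{Evaluation}\label{sec:eval}
We compare the proof with the two closest arguments known to us.

\medskip\noindent\textbf{Induction vs the original proof.}
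Observations~1 and~2 contain the same idea as the proof of Theorem~1 in~\cite{Wang}. Recognizing $\hat k$ as binomial replaces the second-moment calculation made there. The substantial difference concerns $\alpha_n$. Wang et al.\ convert~\eqref{eq:alpha} into an alternating binomial sum and read the bound off a plot for $n\le10^6$, which leaves larger $n$ unproved. Observation~3 and Lemma~\ref{lem:range} replace both the conversion and the computation, and cover every $n$.

\medskip\noindent\textbf{Induction vs Rice's method.}
The alternating sum can be evaluated by contour integration~\cite{KP,CKM}. For $n\ge2$, Lemma~4 of Cicho\'n, Kapelko and Markiewicz~\cite{CKM} specializes to
\[
\alpha_n=\frac1{2\ln2}\Biggl(1+\sum_{\ell\in\mathbb Z\setminus\{0\}}\ \prod_{j=1}^n\Bigl(1+\frac{2\pi\ell\sqrt{-1}}{j\ln2}\Bigr)^{-1}\Biggr).
\]
Their Theorem~2 then gives $|\alpha_n-1/(2\ln2)|<(\ln2)/6\approx0.116$, whereas Theorem~\ref{thm:error} needs about $0.007$. One can reach that accuracy by keeping four factors of each product, bounding the resulting series numerically, and treating $n=3$ separately. Written out in full, this route needs the alternating sum, an integral representation, estimates on growing contours, the residues at infinitely many poles, and the final numerical bound. The induction needs one conditioning step and two polynomial identities with small integer coefficients. The expansion does give finer information for large $n$, but Theorem~\ref{thm:error} does not use it.

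\medskip\noindent\textbf{Sharpness.}
Both bounds in Lemma~\ref{lem:range} are attained. Over all $n\ge3$, the bias factor $1-\beta_n$ thus has maximum $0.0097\ldots$ at $n=3$ and minimum $-0.0034\ldots$ at $n=4$. The hypothesis $n\ge3$ is necessary, since $\alpha_2=2/3$ gives $1-\beta_2>0.07$.

\section{Related Work}\label{sec:related}
\noindent\textbf{Similarity sketches with small registers.}
The sketch, the estimator and the statements of Theorems~\ref{thm:prob} and~\ref{thm:error}, apart from the explicit error terms in~\eqref{eq:approx}, are due to Wang et al.~\cite{Wang}. Yu and Weber's HyperMinHash~\cite{YW} and Ertl's SetSketch~\cite{Ertl} also store hash values on a logarithmic scale, but use different estimators.

\medskip\noindent\textbf{Unique maxima of geometric samples.}
The sequence $\alpha_n$ was studied long before MaxLogHash, as the success probability of a coin-tossing election. Bruss and O'Cinneide~\cite{BO} showed that it does not converge. Eisenberg, Stengle and Strang~\cite{ESS} studied ties for more general distributions. Kirschenhofer and Prodinger~\cite{KP} applied Rice's method, and Bruss and Gr\"ubel~\cite{BG} used exponential order statistics. Explicit error bounds for the distribution of the number of maxima appear in~\cite{CKM} and, by Stein's method, in the work of Daly~\cite{Daly}.

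\medskip\noindent\textbf{Averaging recurrences.}
Conditioning on the first round of coin tosses is standard in the analysis of elections~\cite{Prodinger}, and recurrence~\eqref{eq:rec} is not new. The closest viewpoint to ours is that of Calkin, Canfield and Wilf~\cite{CCW}. They study the limiting behavior of sequences that start with $0,1$ and continue by averaging earlier terms, including the case of binomial weights. We have not found the sharp bounds of Lemma~\ref{lem:range}, or the induction proving them, in earlier work.

\section{Conclusions and Future Work}\label{sec:conc}
The error guarantee of MaxLogHash follows from the symmetry argument behind MinHash, the mean and variance of a binomial variable, and one induction. The induction also identifies the exact worst-case bias factor for $n\ge3$. An averaging recurrence holds when log-ranks are taken to any base $b>1$, and it would be interesting to know for which bases its first few terms bound all the later ones.

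\begin{thebibliography}{99}
\bibitem{Broder} A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{J. Comput. Syst. Sci.}, 60(3):630--659, 2000.
\bibitem{Wang} P.~Wang, Y.~Qi, Y.~Zhang, Q.~Zhai, C.~Wang, J.~C.~S. Lui, and X.~Guan. A memory-efficient sketch method for estimating high similarities in streaming sets. In \emph{KDD}, 2019. arXiv:1905.08977.
\bibitem{BO} F.~T. Bruss and C.~A. O'Cinneide. On the maximum and its uniqueness for geometric random samples. \emph{J. Appl. Probab.}, 27(3):598--610, 1990.
\bibitem{KP} P.~Kirschenhofer and H.~Prodinger. The number of winners in a discrete geometrically distributed sample. \emph{Ann. Appl. Probab.}, 6(2):687--694, 1996.
\bibitem{CKM} J.~Cicho\'n, R.~Kapelko, and D.~Markiewicz. On leader green election. In \emph{AofA}, 2016. arXiv:1605.00137.
\bibitem{YW} Y.~W. Yu and G.~M. Weber. HyperMinHash: MinHash in LogLog space. arXiv:1710.08436, 2017.
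\bibitem{Ertl} O.~Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. arXiv:2101.00314, 2021.
\bibitem{ESS} B.~Eisenberg, G.~Stengle, and G.~Strang. The asymptotic probability of a tie for first place. \emph{Ann. Appl. Probab.}, 3(3):731--745, 1993.
\bibitem{BG} F.~T. Bruss and R.~Gr\"ubel. On the multiplicity of the maximum in a discrete random sample. \emph{Ann. Appl. Probab.}, 13(4):1252--1263, 2003.
\bibitem{Daly} F.~Daly. Approximations for the number of maxima and near-maxima in independent data. arXiv:2505.06088, 2025.
\bibitem{Prodinger} H.~Prodinger. How to select a loser. \emph{Discrete Math.}, 120:149--159, 1993.
\bibitem{CCW} N.~J. Calkin, E.~R. Canfield, and H.~S. Wilf. Averaging sequences, deranged mappings, and a problem of Lampert and Slater. \emph{J. Combin. Theory Ser. A}, 91:171--190, 2000.
\end{thebibliography}

\end{document}
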